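# Adaptive approximation of multivariate monotone functions: the price of not knowing the function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-decreasing function $f:[0,1]^d\to[0,1]$ is to be approximated in $L^p(\mu)$, with a guaranteed error, from sequentially chosen evaluations. Let $N(f,\varepsilon)$ be the number of evaluations that the best algorithm for this particular $f$ needs to guarantee error $\varepsilon$. We ask by what factor a single algorithm must exceed $N(f,\varepsilon)$ to guarantee error $(1+\eta)\varepsilon$. For the Lebesgue measure and all fixed $d\ge1$, $p\ge1$ and $\eta>0$, the optimal factor is
$$\log(1/\varepsilon)+\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{\lceil d/2\rceil-1},$$
up to a factor $O(\log\log(1/\varepsilon))$, and up to a constant when $d\le2$. For an arbitrary probability measure, a factor $O(\log^{d/2+1}(N/\varepsilon))$ suffices. The proof of this last bound also shows that $K_{t,t}$-free bipartite graphs of Ferrers dimension $D$ on $n$ vertices have $O(tn\log^{(D-1)/2}n)$ edges. The previous exponent was $D-3$, and no exponent below $\lfloor D/2\rfloor-1$ is possible.

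## 1 Introduction

Fix a dimension $d\ge1$, a real $p\ge1$ and a known Borel probability measure $\mu$ on $[0,1]^d$. Let $\mathcal F$ be the set of Borel functions $f:[0,1]^d\to[0,1]$ that are non-decreasing in each variable. For $d=1$, Gaillard, Gerchinovitz and de Montbrun [8] showed that one algorithm, GreedyBox, is optimal on every $f\in\mathcal F$ up to a factor $\log^2(1/\varepsilon)$. They asked for $f$-dependent bounds in several variables. We give such bounds and find the power of the logarithm that they must contain.

***Online protocol.*** An algorithm is a deterministic procedure that evaluates the unknown $f$ at one point after another, each chosen in view of the earlier answers. After $\tau(f)\le\infty$ evaluations it stops and returns a function $\hat f$. It is *$\varepsilon$-correct* if $\|\hat f-f\|_p\le\varepsilon$ for every $f\in\mathcal F$ on which it stops. Norms are taken in $L^p(\mu)$.

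***Learning goal: competing with the best algorithm for each function.*** Let $N(f,\varepsilon)$ be the smallest value of $\tau(f)$ over all $\varepsilon$-correct algorithms. We seek one $(1+\eta)\varepsilon$-correct algorithm for which $\tau(f)/N(f,\varepsilon)$ is small for every $f$. The slack $\eta>0$ is an arbitrarily small constant. For general measures it cannot be dispensed with once $d\ge2$ (Proposition 2).

***Main intuitions and informal presentation of the results.*** An evaluation proves that an orthant of $\mathbb R^{d+1}$ lies below the graph of $f$. An algorithm that slightly misses the corner of an ideal orthant leaves thin slabs uncovered. These come in about $\log^d(1/\varepsilon)$ aspect ratios, and treating each one separately is wasteful. Of two independent guesses for the corner, one is at least as large as the other in half of the coordinates. We use this to choose evaluations that lose nothing in half of the coordinates, so that aspect ratios matter only in the other half.

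The other half cannot be saved. A point of $\mathbb R^{2\kappa}$ encodes a box of $\mathbb R^\kappa$, and for suitable functions a proof of accuracy is a point set that meets all boxes of a given size. A digital net does this with few points. We hide a net behind a sparse grid, which is less efficient by $\kappa-1$ logarithms.

### 1.1 Contributions and outline of the paper

Put
$$\kappa=\lceil d/2\rceil,\qquad \lambda=\log(1/\varepsilon),\qquad \Gamma_d(\varepsilon)=\lambda+(\lambda/\log\lambda)^{\kappa-1}.$$

- Section 2 shows that, for the Lebesgue measure, every algorithm loses a factor $\Omega(\Gamma_d(\varepsilon))$ on some function, whatever constant slack it is allowed (Theorem 1).
- Section 3 introduces the algorithm VoteBox. For every measure it loses at most $O(\log^{d/2+1}(N/\varepsilon))$ (Theorem 3).
- Section 4.1 contains the main result. For the Lebesgue measure and all other product measures, the loss is $O(\Gamma_d(\varepsilon)\log\lambda)$, and $O(\lambda)$ if $d\le2$ (Theorem 4).
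- Sections 4.2 and 4.3 treat integration and the Zarankiewicz problem (Theorem 5).

For the Lebesgue measure, the optimal exponent of $\log(1/\varepsilon)$ is therefore exactly $\max\{1,\lceil d/2\rceil-1\}$. It equals $1$ for $d\le4$, then $2$ for $d=5,6$, and so on.

### 1.2 Important definitions and notation

***Standard notation.*** Points are ordered coordinatewise, $[a,a']=\{z:a\le z\le a'\}$, and $\mathbf e_i$ is the $i$-th unit vector. We write $|E|$ for a cardinality or a Lebesgue measure. We set $D=d+1$, so that $\kappa=\lfloor D/2\rfloor$. We assume $\eta\le1$, and $\varepsilon\le1/16$ only to keep $\log\lambda$ away from zero. Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and the slack.

***Envelopes.*** For a finite set $T\subset[0,1]^d$, define
$$f_T^-(x)=\max\big(\{0\}\cup\{f(t):t\in T,\ t\le x\}\big),\qquad f_T^+(x)=\min\big(\{1\}\cup\{f(t):t\in T,\ t\ge x\}\big).$$
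The next lemma is the usual fooling argument, as in [8, 10].

**Lemma 1.** *If an $\varepsilon$-correct algorithm stops after evaluating $f$ on $T$, then $\|f_T^+-f_T^-\|_p\le2\varepsilon$. The smallest size of a set $T$ with this property is $N(f,\varepsilon)$. For the Lebesgue measure, $N(f,\varepsilon)\le C\varepsilon^{-pd}$.*

*Proof.* Both envelopes belong to $\mathcal F$ and agree with $f$ on $T$, so the output is within $\varepsilon$ of both. Conversely, fix $T$. The algorithm that evaluates on $T$, returns $(f_T^++f_T^-)/2$ if the inequality holds, and otherwise never stops, is $\varepsilon$-correct.

For the uniform grid of mesh $1/M$, the oscillations of $f$ on the grid cubes telescope along each of at most $dM^{d-1}$ diagonals. Hence $\|f_T^+-f_T^-\|_p^p\le d/M$ for the Lebesgue measure. ∎

### 1.3 Related works

The worst case over $\mathcal F$ is well studied. Novak [14] treated univariate integration, and Papageorgiou [15] found the deterministic rate $n^{-1/d}$. Hinrichs, Novak and Woźniakowski [10] proved the curse of dimensionality, and Kunsch [12] studied randomized approximation. Adaptively refined envelopes are used to bound failure probabilities of monotone computer codes [3].

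The closest work is [8], which covers $d=1$ for every measure and needs no slack. Earlier, Baran, Demaine and Katz [1] found the optimal logarithmic factor for integrating univariate Lipschitz functions. We know of no published bound of this kind for monotone functions of several variables.

VoteBox combines greedy covering with the halving principle of query learning [9, 13]. The objects it eliminates are candidate proofs of accuracy, since the candidate functions are too numerous. Our lower bound uses the nets of Faure [7]. The incidence structure behind it is in the spirit of Chazelle's lower bound for range reporting [6].

Zarankiewicz's problem for graphs defined by linear inequalities was studied by Basit et al. [2], and settled for points and boxes by Chan and Har-Peled [5]. For Ferrers dimension $D\ge3$, Chalermsook, Orgo and Zarsav [4] give the bound $O(tn\log^{D-3}n)$. Their argument for $D=3$ classifies edges by the order patterns of their neighbours, as does our Lemma 4.

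## 2 Lower bound

**Theorem 1.** *Let $\mu$ be the Lebesgue measure and let $A\ge1$. For all sufficiently small $\varepsilon$ and every $A\varepsilon$-correct algorithm, there is $f\in\mathcal F$ with*
$$\tau(f)\ge c\,\Gamma_d(\varepsilon)\,N(f,\varepsilon).$$

*Proof.* The functions $\mathbf 1\{x_1\ge a\}$ have $N\le2$. An adversary can answer $t$ evaluations so that an interval of thresholds $a$ of length $2^{-t}$ remains consistent. By Lemma 1, one of these functions has $\tau\ge p\log_2(1/(2A\varepsilon))$. This settles $\kappa\le2$. From now on $\kappa\ge3$.

*Step 1. The functions.* Let $\ell$ be a large integer, $b$ a prime in $[\ell^\kappa,2\ell^\kappa]$, and $0<r<1/(2b)$. We fix $\ell$ and $r$ in Step 5. Put
$$r_\kappa=r,\qquad r_i=r^{(1+p)/2}\ \ (i<\kappa),\qquad w=br^{1+p}.$$
We build a Cantor set in each coordinate $i\le\kappa$. The interval of depth $0$ is $[0,1]$. An interval of depth $k-1$ has $b$ equally spaced closed children of length $r_i^k$, the first and last sharing its endpoints. The gaps between these children have length at least $r_i^{k-1}/(2b)$. Let $\pi$ be the product of the measures that give mass $b^{-k}$ to each interval of depth $k$.

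A *cell of level $j$* is a product of $\kappa$ such intervals whose depths sum to $j$. Let $G_j$ be the set of vertices of the cells of level $j$. Then $G_j\subset G_{j+1}$, and $|G_{\ell-1}|\le2^\kappa\ell^{\kappa-1}b^{\ell-1}\le Cb^\ell$.

For $x\in[0,1]^d$ and a finite subset $Z$ of the product of the Cantor sets, define
$$B(x)=\prod_{i<\kappa}[1-x_{2i},\,x_{2i-1}]\times[0,x_{2\kappa-1}],\qquad f_Z(x)=\max\big(\{0\}\cup\{z_\kappa:z\in Z\cap B(x)\}\big).$$
The box $B(x)$ may be empty, and it grows with $x$. Hence $f_Z\in\mathcal F$. If $d$ is even, the last variable is unused. Set $\ell'=\ell+\kappa+1$ and $f_0=f_{G_{\ell'}}$.

*Step 2. The algorithm is slow on $f_0$.* Call a cell of level $\ell$ *inner* if each of its sides has positive depth and is neither a first nor a last child. The number of inner cells is
$$M=\tbinom{\ell-1}{\kappa-1}b^{\ell-\kappa}(b-2)^\kappa\ge c\,\ell^{\kappa-1}b^\ell.$$
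Suppose that a vertex of a cell with depths $k_i'$ lies in an inner cell with depths $k_i$. Then $k_i\le k_i'$ for all $i$, because an endpoint stays in first or last children at all later depths. So a point of $G_{\ell'}$ lies in at most $(\kappa+2)^\kappa$ inner cells.

Let $n=\lfloor M/(2(\kappa+2)^\kappa)\rfloor$, and note that $n\le b^{\ell+1}$. Run the algorithm on $f_0$ for $n$ evaluations, or until it stops. For each evaluated point $x^j$ with positive value, choose a *witness* $z\in G_{\ell'}\cap B(x^j)$ with $z_\kappa=f_0(x^j)$. At least $M/2$ inner cells contain no witness.

Let $\prod_iI_i$ be such a cell, with depths $k_i$. Consider the points $x$ for which $x_{2i-1}$ lies in the gap just after $I_i$ for all $i\le\kappa$, and $1-x_{2i}$ lies in the gap just before $I_i$ for all $i<\kappa$. These sets are disjoint for different cells.

At such a point, $f_0(x)\ge\max I_\kappa$. The last coordinate of any witness in $B(x)$ is to the left of the gap that precedes $I_\kappa$. The envelopes therefore differ at $x$ by at least $r^{k_\kappa-1}/(2b)$. Multiplying the $p$-th power of this by the measure of the set, each cell contributes at least $(2b)^{1-2\kappa-p}r^{(1+p)(\ell-\kappa)}$. Thus the envelopes $f_0^\pm$ of the run satisfy
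$$\|f_0^+-f_0^-\|_p^p\ge c\,b^{1-\kappa-p}\,\ell^{\kappa-1}w^{\ell-\kappa}.\tag{1}$$
Step 5 makes this exceed $(2A\varepsilon)^p$. By Lemma 1, the algorithm has then not stopped.

*Step 3. Hiding a net.* The box $R_j=B(x^j)\cap\{z:z_\kappa>f_0(x^j)\}$ contains no point of $G_{\ell'}$. Suppose that $\pi(R_j)>0$, and let $k_i$ be the least integer such that the $i$-th side of $R_j$ has mass greater than $b^{-k_i}$. That side contains an endpoint of an interval of depth $k_i$. Hence $\sum_ik_i>\ell'$, and
$$\pi(R_j)\le b^{\kappa-\ell'-1}=b^{-\ell-2}.$$
The union $R$ of the $n$ boxes $R_j$ thus has $\pi(R)\le1/b$.

Identify each Cantor set with the digit sequences over $\mathbb F_b$. To a polynomial of degree less than $\ell$ over $\mathbb F_b$, associate the point whose $i$-th digit sequence lists its Taylor coefficients at $i$. Add to the $i$-th sequence a uniformly random sequence, independent for different $i$ and common to all polynomials. By the Chinese remainder theorem, each cell of level $\ell$ contains exactly one of these $b^\ell$ points.

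Each point has law $\pi$, so in some realization at most $b^{\ell-1}$ of them lie in $R$. Replace each of those by one vertex of each of the at most $(\ell+1)^{\kappa-1}\le b$ cells of level $\ell$ containing it. Finally, add $G_{\ell-1}$.

The resulting set $Z$ has at most $Cb^\ell$ points. It avoids $R$, contains $G_{\ell-1}$ and meets every cell of level $\ell$. Let $f=f_{Z\cup G_{\ell'}}$. This function agrees with $f_0$ at $x^1,\dots,x^n$, so $\tau(f)>n$.

*Step 4. Few evaluations suffice for $f$.* For each $z\in Z$, put in $T$ the smallest $x$ with $z\in B(x)$. Then $f_T^-\ge f_Z$.

Call *hole* an open interval $(\alpha,\beta)$ between consecutive intervals of depth $\ell$. For a hole in coordinate $i<\kappa$, we have $f=0$ on $\{1-x_{2i}>\alpha,\ x_{2i-1}<\beta\}$. For a hole in coordinate $\kappa$, we have $f\le\alpha$ on $\{x_{2\kappa-1}<\beta\}$. Add to $T$ one point close to the top corner of each of these sets. Then $|T|\le Cb^\ell$, and $f_T^+$ obeys the same bounds outside a set of arbitrarily small measure, which we ignore. In particular, writing $t=x_{2\kappa-1}$, the value $f_T^+(x)$ is at most the right end of the last interval of depth $\ell$ that begins at or before $t$.

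We now bound $\int\Delta^p$, where $\Delta=f_T^+-f_T^-$. For each $i<\kappa$, the pair $(l,u)=(1-x_{2i},x_{2i-1})$ satisfies one of the following.

1. Some hole has $l>\alpha$ and $u<\beta$. Then $\Delta(x)=0$.
2. Both $l$ and $u$ lie in one interval of depth $\ell$. These pairs have measure $w^\ell$.
3. The interval $[l,u]$ contains an endpoint of an interval of depth $\ell$.

Suppose that the third case holds for all $i<\kappa$. Let $k_i$ be the least depth of an endpoint in $[l,u]$. Almost surely $1\le k_i\le\ell$, and then $l$ and $u$ lie in one interval of depth $k_i-1$. So the pairs with a given $k_i$ have measure at most $w^{k_i-1}$.

Call the pair *regular* if neither $l$ nor $u$ lies in an interval of depth $k_i$. Then $[l,u]$ contains a whole interval of that depth. The irregular pairs have measure at most $2br\,w^{k_i-1}$.

Fix $k_1,\dots,k_{\kappa-1}$ and let $k=\ell-\sum_{i<\kappa}k_i$, so that $\prod_{i<\kappa}w^{k_i-1}=w^{\ell-k-\kappa+1}$. If $k\le0$, the contribution to $\int\Delta^p$ is at most $w^{\ell-\kappa+1}\le br\,w^{\ell-\kappa}$.

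Let $k\ge1$. Since $Z\supset G_{\ell-1}$, the value $f_T^-(x)$ is at least the largest endpoint of depth $k-1$ not exceeding $t$. Thus $\Delta=0$ unless $t$ lies in an interval of depth $k-1$, where $\Delta\le r^{k-1}$. This gives $\int\Delta^p\,dt\le w^{k-1}$.

If all the pairs are regular, every interval of depth $k$ to the left of $t$ contains the last coordinate of a point of $Z\cap B(x)$, because $Z$ meets every cell of level $\ell$. Then $\Delta\le r^k$ unless $t$ lies in an interval of depth $k$, so
$$\int\Delta^p\,dt\le(r^p+br)\,w^{k-1}\le2br\,w^{k-1}.$$
Summing over the $\ell^{\kappa-1}$ choices of depths gives, for a constant $C_1\ge1$,
$$\|f_T^+-f_T^-\|_p^p\le C_1\,br\,\ell^{\kappa-1}w^{\ell-\kappa}.\tag{2}$$

*Step 5. The parameters.* Let $\ell=\lfloor a\lambda/\log\lambda\rfloor$ for a small constant $a>0$. Choose $r$ so that the right side of (2) equals $\varepsilon^p$. Then $r^{(1+p)\ell}\le\varepsilon^p$, which gives $r\le\varepsilon^{1/(2\ell)}\le\lambda^{-1/(2a)}$. Also $b\le2\lambda^\kappa$.

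For $a$ small and $\lambda$ large, it follows that $r<1/(2b)$, and that the right side of (1) is at least $c\,b^{-\kappa-p}r^{-1}\varepsilon^p>(2A\varepsilon)^p$. We conclude that $\tau(f)>n\ge c\,\ell^{\kappa-1}b^\ell$, while $N(f,\varepsilon)\le Cb^\ell$. ∎

The next example explains the slack in the upper bounds.

**Proposition 2.** *For every $\varepsilon\le1/16$ and every integer $k\ge2$, there is a probability measure on $[0,1]^2$ for which every $\varepsilon$-correct algorithm has $\tau(f)\ge k$ for some $f$ with $N(f,\varepsilon)\le2$.*

*Proof.* Give mass $(2\varepsilon)^p/(k^2-k)$ to each of $k^2$ interior points of the line $x_1+x_2=1$, and the remaining mass to the origin. Split these points into $k$ blocks of $k$ consecutive points, and let $a_i$ be the coordinatewise minimum of block $i$. Put $f_0=\mathbf 1\{x_1+x_2\ge1\}$ and $f_i=\max(f_0,\mathbf 1\{x\ge a_i\})$. Evaluating at $0$ and $a_i$ shows that $N(f_i,\varepsilon)\le2$.

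On $f_0$, an evaluation settles at most one of the $k^2$ points, so $k-1$ evaluations do not suffice. They also miss one of the $k$ disjoint triangles $\{f_i\ne f_0\}$. For that $i$ we have $\tau(f_i)\ge k$. ∎

## 3 Upper bound

### 3.1 Algorithm and main result

For an integer $n\ge1$, set
$$m=\big\lceil dn\,(4/(\eta\varepsilon))^p\big\rceil,\qquad\lambda_n=\log m.$$
In each coordinate take $0$, $1$ and the quantiles of orders $j/m$, $0<j<m$, of the marginal of $\mu$. Each open interval between consecutive points has marginal mass at most $1/m$. Let $X_n$ be the product grid.

A *bracket of size $n$* is a pair $g=(g^-,g^+)$ of the form
$$g^-(x)=\max\big(\{0\}\cup\{v_j:t_j\le x\}\big),\qquad g^+(x)=\min\big(\{1\}\cup\{v_j':t_j'\ge x\}\big),$$
with $t_j,t_j'\in X_n$ and $v_j,v_j'\in\{0,1/m,\dots,1\}$ for $j=1,\dots,n$, such that
$$g^-\le g^+\qquad\text{and}\qquad\|g^+-g^-\|_p\le(2+\eta)\varepsilon.$$
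The answer $y$ at the point $x$ *refutes* $g$ if $y\notin[g^-(x),g^+(x)]$.

Below, $f^\pm$ are the envelopes of all evaluations made so far, and $\xi=\|f^+-f^-\|_p^p$.

> **Algorithm VoteBox.** The input consists of $\varepsilon,\eta,p,\mu$ and thresholds $\delta_n\in(0,1)$.
>
> In stage $n=1,2,4,\dots$, repeat the following round.
>
> 1. If $\xi^{1/p}\le2(1+\eta)\varepsilon$, stop and return $(f^++f^-)/2$.
> 2. Let $V$ be the set of brackets of size $n$ that no past answer refutes. If $V$ is empty, go to the next stage.
> 3. For $x\in X_n$, call an answer $y\in[f^-(x),f^+(x)]$ *plausible* if it refutes fewer than $\delta_n|V|$ members of $V$. The *score* of $x$ is the infimum, over plausible answers, of the resulting decrease of $\xi$. It is $+\infty$ if no answer is plausible.
> 4. Evaluate $f$ at a point of largest score.

The stopping rule makes VoteBox $(1+\eta)\varepsilon$-correct. We count evaluations only. As written, the algorithm enumerates exponentially many brackets.

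**Theorem 3.** *Let $\mu$ be any Borel probability measure, and take $\delta_n=c\lambda_n^{-d/2}$ with $c$ small enough. For every $f\in\mathcal F$, writing $N=N(f,\varepsilon)$, VoteBox satisfies*
$$\tau(f)\le C\,N\log^{d/2+1}(N/\varepsilon).$$
*The constants do not depend on $\mu$.*

By Theorem 1, this exponent exceeds the best possible one by at most $2$.

### 3.2 Proof of Theorem 3

We use three lemmas, proved in Appendix A. The first shows that the stages end soon enough.

**Lemma 2.** *There are at most $\exp(Cn\lambda_n)$ brackets of size $n$. If $n\ge N(f,\varepsilon)$, one of them satisfies $g^-\le f\le g^+$ everywhere.*

Now fix a round that reaches Step 3, and write $\delta=\delta_n$. Let $\mathbb P$ and $\mathbb E$ refer to a uniformly random $g\in V$.

We represent a location $x$ and a height $y$ by the point $z=(1-x,y)\in[0,1]^D$. In these coordinates, subgraphs of non-decreasing functions are closed downwards. Put
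$$S_g=\{(1-t_j,v_j):j\le n\},\qquad K_g=\bigcup_{s\in S_g}[0,s],\qquad\phi(z)=\mathbb P(z\in K_g).$$
For $y>0$, the point $(1-x,y)$ lies in $K_g$ exactly when $y\le g^-(x)$. Let $\nu$ be the measure
$$p\,(y-f^-(x))^{p-1}\,\mathbf 1\{f^-(x)<y\le f^+(x)\}\,\mu(dx)\,dy,$$
written in the variable $z$. Its total mass is $\xi$.

The reflection $f\mapsto1-f(1-\cdot)$, applied also to the measure, the grid and the brackets, exchanges lower and upper envelopes and preserves the largest score.

**Lemma 3.** *(i) If $\phi(q)\ge\delta$, the largest score is at least $\nu([0,q])$.*

*(ii) Every $g\in V$ satisfies $g^-\le f^+$. After a reflection if necessary, $\mathbb E\,\nu(K_g)\ge c_0\xi$, where $c_0=(\eta/8)^p/2$.*

We therefore need a point that many brackets vouch for and that has much mass below it. The next lemma provides one.

**Lemma 4.** *Let $D\ge2$ and $h\ge1$ be integers, and let $\pi$ be a probability with full support on a finite set $\mathcal E$. Each $e\in\mathcal E$ has two ends $z(e)\le s(e)$ in $\{0,\dots,2^h-1\}^D$. Suppose that $\mathcal E$ is partitioned into rows, on each of which $z$ is constant, and also into columns, on each of which $s$ is constant. Then there are a point $q$, a row $R$ and a column $R'$ such that*
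$$\pi(s\ge q\mid R)\ge c_Dh^{-(D-1)/2}\qquad\text{and}\qquad\pi(z\le q\mid R')\ge c_Dh^{-(D-1)/2}.$$

*Proof of Theorem 3.* Push $\nu$ forward by rounding each point up to the grid $(1-X_n)\times\{0,1/m,\dots,1\}$. This changes neither $\nu(K_g)$ nor $\nu([0,q])$ for grid points $q$.

Consider the pairs $e=(z,g)$ with $z\in K_g$ and $\nu(z)>0$, and give them weight $\nu(z)\mathbb P(g)$. Their total weight is at least $c_0\xi$. For each pair choose $s(e)\in S_g$ above $z$. Group the pairs into rows according to $z$, and into columns according to $(g,s(e))$.

Repeatedly delete a row whose remaining brackets have probability less than $c_0/4$, or a column whose remaining points have $\nu$-mass less than $c_0\xi/(4n)$. The deleted weight is at most $c_0\xi/2$, so some pairs remain. Apply Lemma 4 to them, with normalized weights, with coordinates replaced by their ranks, and with $h\le C\lambda_n$. We obtain a grid point $q$ with
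$$\phi(q)\ge c\lambda_n^{-d/2}\qquad\text{and}\qquad\nu([0,q])\ge c\lambda_n^{-d/2}\,\xi/n.$$
By Lemma 3(i) and the choice of $\delta_n$, the largest score is at least $c\lambda_n^{-d/2}\xi/n$.

A plausible answer thus multiplies $\xi$ by at most $1-c\lambda_n^{-d/2}/n$. Since $\varepsilon^p<\xi\le1$ before stopping, stage $n$ has at most $Cn\lambda_n^{d/2+1}$ plausible answers. Any other answer multiplies $|V|$ by at most $1-\delta_n$. By Lemma 2, this happens at most $Cn\lambda_n/\delta_n$ times.

In the first stage with $n\ge N$, the set $V$ never becomes empty, so the algorithm stops. Summing over the powers of two below $2N$ proves the theorem. ∎

## 4 Improvement for special cases and side problems

### 4.1 The optimal exponent for product measures

**Theorem 4.** *Let $\mu$ be a product probability measure, for instance the Lebesgue measure. There is a $(1+\eta)\varepsilon$-correct algorithm such that, for every $f\in\mathcal F$,*
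$$\tau(f)\le C\,N(f,\varepsilon)\times\begin{cases}\lambda&\text{if }d\le2,\\ \Gamma_d(\varepsilon)\log\lambda&\text{if }d\ge3.\end{cases}$$

The improvement comes from a better bound on the score, proved in Appendix B.

**Lemma 5.** *Let $\mu$ be the Lebesgue measure. There is a constant $\delta_0>0$ with the following property. In a round with $\delta\le\delta_0$, writing $\rho=\xi^{1/p}/\varepsilon$, the largest score is at least*
$$\frac{c\,\xi}{n}\left(1+\frac{\lambda_n}{\log\max(\rho,1/\delta)}\right)^{-(\kappa-1)}.$$

*Proof of Theorem 4.* First let $\mu$ be the Lebesgue measure. Run VoteBox with $\delta_n=\delta_0$ if $\kappa\le2$, and with $\delta_n=\delta_0\lambda^{-1/2}$ otherwise. Only stages $n<2N(f,\varepsilon)$ occur, so $\lambda_n\le C\lambda$ by Lemma 1.

Stage $n$ has at most $Cn\lambda/\delta_n\le Cn\Gamma_d(\varepsilon)$ implausible answers. Group the plausible ones by the integer $j$ with $2^j<\rho\le2^{j+1}$, which satisfies $1\le j\le2\lambda$. Within a group, $\xi$ varies by a factor at most $2^p$. By Lemma 5, the number of plausible answers is at most
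$$Cn\sum_{1\le j\le2\lambda}\left(\frac{\lambda}{\max(j,\log(1/\delta_n))}\right)^{\kappa-1}\le Cn\times\begin{cases}\lambda&\text{if }\kappa=1,\\ \lambda\log\lambda&\text{if }\kappa=2,\\ (\lambda/\log\lambda)^{\kappa-1}\log\lambda&\text{if }\kappa\ge3.\end{cases}$$
Summing over the stages gives the result.

Now let $\mu$ be a product measure. Its coordinatewise quantile map $Q$ is non-decreasing and sends the Lebesgue measure to $\mu$. For each point $t$, the sets $\{Q\ge t\}$ and $\{Q\le t\}$ are products of intervals. On each of them, one evaluation of $f\circ Q$ reproduces the bound given by $f(t)$, except on a set of arbitrarily small measure. Hence
$$N_{\rm Leb}\big(f\circ Q,(1+\eta/3)\varepsilon\big)\le2N_\mu(f,\varepsilon).$$
Run the Lebesgue algorithm on $f\circ Q$ with accuracy $(1+\eta/3)\varepsilon$ and slack $\eta/3$. If it evaluates on $T$, the functions $f_{Q(T)}^\pm\circ Q$ lie between the envelopes $(f\circ Q)_T^\pm$. The midpoint of $f_{Q(T)}^\pm$ therefore has error at most $(1+\eta/3)^2\varepsilon\le(1+\eta)\varepsilon$. ∎

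### 4.2 Side problem: integral estimation

After evaluations on $T$, the possible values of $\int f\,d\mu$ range from $\int f_T^-\,d\mu$ to $\int f_T^+\,d\mu$. Error $\varepsilon$ can thus be guaranteed exactly when $\|f_T^+-f_T^-\|_1\le2\varepsilon$. This is the criterion of Lemma 1 for $p=1$. Theorems 1, 3 and 4 consequently hold unchanged for deterministic integration.

### 4.3 Side problem: dominance graphs

Given finite families $Y,Y'$ of points of $\mathbb R^D$, join $z\in Y$ to $s\in Y'$ when $z\le s$. The resulting graphs are the bipartite graphs of Ferrers dimension at most $D$.

**Theorem 5.** *Let $D\ge2$. If such a graph has $n\ge2$ vertices and contains no $K_{t,t}$, it has at most $C_D\,t\,n\log^{(D-1)/2}n$ edges.*

*Proof.* Let $M>0$ be the number of edges. Replace coordinates by ranks, and pass to a subgraph of minimum degree at least $M/n$. Apply Lemma 4 to the uniform law on its edges, with rows indexed by $Y$ and columns by $Y'$. Some point $q$ has at least $c(M/n)\log^{-(D-1)/2}n$ members of $Y$ below it and as many members of $Y'$ above it. These form a complete bipartite subgraph, so this number is less than $t$. ∎

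Membership of a point in a box of $\mathbb R^k$ is a dominance relation in $\mathbb R^{2k}$. Chazelle's construction [5, 6] therefore gives $K_{2,2}$-free examples with $\Omega\big(n(\log n/\log\log n)^{\lfloor D/2\rfloor-1}\big)$ edges. So the exponent in Theorem 5 is within $1/2$ of optimal for even $D$, and within $1$ for odd $D$. It improves on [4] for every $D\ge6$.

## 5 Conclusion and future works

For the Lebesgue measure and any constant slack, not knowing a monotone function of $d$ variables costs $\max\{1,\lceil d/2\rceil-1\}$ logarithms, in every $L^p$ norm with $1\le p<\infty$. For arbitrary measures the exponent is $d/2+O(1)$.

Some gaps remain. For $d\ge3$, Theorems 1 and 4 differ by a factor $\log\log(1/\varepsilon)$. The exponents in Theorems 3 and 5 are not shown to be exact. We have also not obtained these bounds with a computationally efficient algorithm, and we have not considered randomized algorithms or noisy evaluations.

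## Appendix A Omitted proofs for general measures

### A.1 Proof of Lemma 2

There are at most $(m+1)^{2nD}$ brackets.

Take a set $T$ as in Lemma 1 with $|T|\le n$. To form $g^-$, round the points of $T$ up to $X_n$ and their values down to multiples of $1/m$. To form $g^+$, round in the opposite directions. Then $g^-\le f\le g^+$.

Let $Y$ be the set of $x$ that have some coordinate in the same open grid interval as the corresponding coordinate of a point of $T$. Then $\mu(Y)\le dn/m$, and
$$g^+-g^-\le f_T^+-f_T^-+2/m+\mathbf 1_Y.$$
Hence $\|g^+-g^-\|_p\le2\varepsilon+2/m+(dn/m)^{1/p}\le(2+\eta)\varepsilon$. ∎

### A.2 Proof of Lemma 3

(i) Write $q=(1-x,y)$, and let $\underline x$ be $x$ rounded down to $X_n$. Since $g^-(\underline x)=g^-(x)$, an answer below $y$ at $\underline x$ refutes at least a fraction $\delta$ of $V$. So every plausible answer raises the lower envelope to at least $y$ on $\{x'\ge x\}$. As $a^p-(a-b)^p\ge b^p$ for $0\le b\le a$, it decreases $\xi$ by at least
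$$\int_{x'\ge x}(y-f^-(x'))_+^p\,\mu(dx')\ge\nu([0,q]).$$

(ii) If $t\ge x$ has been evaluated, then $g^-(x)\le g^-(t)\le f(t)$. Thus $g^-\le f^+$, which gives $\nu(K_g)=\|(g^--f^-)_+\|_p^p$. Moreover,
$$f^+-f^-\le(f^+-g^+)_++(g^+-g^-)+(g^--f^-)_+.$$
The middle term has norm at most $(2+\eta)\varepsilon\le(1-\eta/4)\xi^{1/p}$. So one of the outer terms has norm at least $\eta\xi^{1/p}/8$. After a reflection if necessary, the last term does for at least half of the brackets in $V$. ∎

### A.3 Proof of Lemma 4

For $i<D$, let $u_i(e)\in\{0,\dots,h\}$ be the least $u$ such that $z_i(e)$ and $s_i(e)$ lie in one dyadic block of length $2^u$. Let $m_i(e)$ be the first element of the upper half of that block, or $z_i(e)$ if $u=0$. Then $z_i(e)\le m_i(e)\le s_i(e)$.

For $e,e'$ in a common row or column, the *pattern* of the ordered pair $(e,e')$ is $(J,T)$, where
$$J=\{i\le D:s_i(e')-z_i(e')\ge s_i(e)-z_i(e)\},\qquad T=\{i<D:u_i(e')=u_i(e)\}.$$
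Since $e$ and $e'$ share an end,
$$u_i(e')>u_i(e)\ \Rightarrow\ i\in J,\qquad\qquad i\in T\ \Rightarrow\ m_i(e')=m_i(e).\tag{3}$$
There are at most $4^D$ patterns. Set
$$k=\lfloor(2h+1)^{(D-1)/2}\rfloor+1,\qquad c_1=2^{-2\cdot4^D},\qquad\alpha=\frac{c_1}{4^{D+1}k}.$$
A pattern is *row-frequent* for $e$ if the elements $e'$ for which $(e,e')$ has this pattern have conditional probability at least $\alpha$ in the row of $e$. Define *column-frequent* in the same way.

*Step 1. A sufficient condition.* Suppose that some $e$ has a row-frequent pattern $(J,T)$ and a column-frequent pattern $(J',T')$ with
$$J\cup J'\cup(T\cap T')=\{1,\dots,D\}.\tag{4}$$
Let $q_i=s_i(e)$ for $i\in J$, let $q_i=z_i(e)$ for $i\in J'\setminus J$, and let $q_i=m_i(e)$ otherwise.

Take $e'$ in the row of $e$ with pattern $(J,T)$. On $J$ we have $s_i(e')\ge s_i(e)$. On $J'$ we have $s_i(e')\ge z_i(e')=z_i(e)$. On the other coordinates, $s_i(e')\ge m_i(e')=m_i(e)$. Thus $s(e')\ge q$. In the same way, $z(e')\le q$ for every $e'$ in the column of $e$ with pattern $(J',T')$. This is the conclusion of the lemma, so it remains to obtain (4).

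*Step 2. Two samples.* Classify the elements of $\mathcal E$ by their sets of row-frequent and column-frequent patterns. Some class $\mathcal E_0$ has probability at least $c_1$. From now on, "frequent" refers to this class.

Choose a row in which $\mathcal E_0$ has conditional probability at least $c_1$. Draw $2k$ independent elements from $\pi$ conditioned on this row and on $\mathcal E_0$. An ordered pair of distinct draws has a pattern that is not row-frequent with probability at most $4^D\alpha/c_1=1/(4k)$. In some realization there are at most $k$ such pairs. Deleting one draw from each leaves $e_1,\dots,e_k$ such that $(e_a,e_{a'})$ has a row-frequent pattern whenever $a\ne a'$.

In the same way we find $e_1',\dots,e_k'$ in one column, all of whose ordered pairs have column-frequent patterns. Repetitions are allowed in both lists.

*Step 3. A collision.* The $k^2$ vectors $u(e_a)+u(e_b')$ lie in $\{0,\dots,2h\}^{D-1}$. By the choice of $k$, there are $(a,b)\ne(a',b')$ with
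$$u(e_a)+u(e_b')=u(e_{a'})+u(e_{b'}').$$

Suppose first that $a\ne a'$ and $b\ne b'$. Let $(J,T)$ and $(J',T')$ be the patterns of $(e_a,e_{a'})$ and $(e_b',e_{b'}')$. Exchanging $(a,b)$ with $(a',b')$ if necessary, we have $D\in J$. For $i<D$, either $u_i$ increases in one of the two pairs, or it is unchanged in both. By (3), condition (4) holds.

Otherwise, by symmetry, $b=b'$ and $a\ne a'$, so $u(e_a)=u(e_{a'})$. In one of its two orders, this pair has a pattern $(J,T)$ in which $T=\{1,\dots,D-1\}$ and $|T\setminus J|\le(D-1)/2$. Since $k>(h+1)^{|T\setminus J|}$, two members of the column sample have equal $u_i$ for all $i\in T\setminus J$. Order them so that $D\in J'$. Again (4) holds. ∎

## Appendix B Omitted proofs for the Lebesgue measure

We keep the notation of Section 3.2.

### B.1 Winning on half of the coordinates

**Lemma 6.** *Let $\mathcal A\subset V$ be non-empty and let $a\in[0,\infty)^D$. For each $g\in\mathcal A$, let $s(g)\in S_g$ satisfy $s(g)\ge a$. Then there are a point $q\ge a$ with $\phi(q)\ge c\,\mathbb P(\mathcal A)$, and a subset of $\mathcal A$ of probability at least $c\,\mathbb P(\mathcal A)$ on which $q_i\ge s_i(g)$ for all but at most $\kappa$ indices $i$.*

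*Proof.* Let $s,s'$ be independent copies of $s(g)$ conditioned on $\mathcal A$. With probability at least $1/2$, we have $s_i'\ge s_i$ for at least $D-\kappa=\lceil D/2\rceil$ indices.

Let $Y_i$ be the set of quantiles of $s_i$ of orders $j/(4D)$, $1\le j\le4D$. The closed interval between $s_i$ and $s_i'$ misses $Y_i$ with probability at most $1/(4D)$. So with probability at least $1/4$, there are a set $J$ of $D-\kappa$ indices and values $q_i\in Y_i$ such that
$$s_i\le q_i\le s_i'\qquad(i\in J).$$
The number of choices of $J$ and $(q_i)_{i\in J}$ is bounded, so one fixed choice works with probability at least $c$. Complete it by $q_i=a_i$ for $i\notin J$. The right-hand inequalities give the bound on $\phi(q)$, and the left-hand ones give the subset. ∎

### B.2 Proof of Lemma 5

We may assume that all scores are finite, and that $\mathbb E\,\nu(K_g)\ge c_0\xi$. Put
$$\theta=\max(\rho,1/\delta)^{-1/(8D)}.$$
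Say that $g$ *catches* $z$ if there are $s\in S_g$ with $s_i>z_i$ for all $i$, a point $q$ with $\phi(q)\ge\delta$, and a set $I$ of $\kappa$ indices, such that
$$q_i\ge s_i\quad(i\notin I),\qquad\qquad s_i-q_i\le\theta\,(s_i-z_i)\quad(i\in I).\tag{5}$$
The point $q$ can be rounded up to the grid, so the caught set is a finite union of boxes. Steps 1 to 3 prove that
$$\mathbb E\,\nu\{z:g\text{ catches }z\}\ge c\,\xi.\tag{6}$$
Step 4 deduces the lemma.

*Step 1. Locating a corner within a constant factor.* Let $\sigma$ be the unit mass at $0$ if $p=1$, and $\sigma(dt)=p(p-1)t^{p-2}dt$ on $(0,\infty)$ if $p>1$. In both cases $\sigma([0,a))=pa^{p-1}$ for $a>0$. Let $\bar\nu$ be the measure $dz\,\sigma(dt)$ restricted to the pairs $(z,t)$ with $z=(1-x,y)$ and $f^-(x)+t<y\le f^+(x)$. Its marginal in $z$ is $\nu$.

Fix $t$ and let $Q_t=\{(1-x,y):x\in[0,1]^d,\ 0\le y\le f^-(x)+t\}$. For $z\in[0,\infty)^D\setminus Q_t$, let $h_i(z)$ be the distance one can travel from $z$ in direction $-\mathbf e_i$ before meeting $Q_t$ or the hyperplane $z_i=0$. Each $h_i$ is non-decreasing in $z$, and positive almost everywhere.

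On each line parallel to $\mathbf e_i$, the map $z\mapsto z+a\,h_i(z)\mathbf e_i$ dilates the half-line outside $Q_t$ by the factor $1+a$. Therefore
$$\big|\{z\notin Q_t:z+a\,h_i(z)\mathbf e_i\in K_g\}\big|=\frac{|K_g\setminus Q_t|}{1+a}.\tag{7}$$
Compose these maps for $i=1,\dots,D$ with $a=1$. The composition is a bijection of the complement of $Q_t$ that multiplies volumes by $2^D$. Since the $h_i$ are non-decreasing, it sends $z$ to a point above $z+h(z)$. As $K_g$ is closed downwards,
$$\big|\{z\notin Q_t:z+h(z)\in K_g\}\big|\ge2^{-D}|K_g\setminus Q_t|.\tag{8}$$

Let $H=D2^{D+1}$, write $h=h(z)$, and define the event
$$\mathcal A(z,t)=\{g:\ z+h\in K_g,\ \text{and }z+Hh_i\mathbf e_i\notin K_g\text{ for all }i\}.$$
On this event, $S_g$ has a point in $[z+h,z+Hh]$.

By (7) and (8), each $g$ belongs to $\mathcal A(z,t)$ for a set of $z\in K_g\setminus Q_t$ of volume at least $2^{-D-1}|K_g\setminus Q_t|$. Also $\int|K_g\setminus Q_t|\,\sigma(dt)=\nu(K_g)$, because $g^-\le f^+$. Hence
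$$\int\mathbb P(\mathcal A(z,t))\,d\bar\nu\ge2c_2\xi,\qquad c_2=2^{-D-2}c_0.$$
Call $(z,t)$ *good* if $\mathbb P(\mathcal A(z,t))\ge c_2$. Since $\bar\nu$ has total mass $\xi$, the good pairs have mass at least $c_2\xi$.

*Step 2. Proof of (6) when $\rho\le1/\delta$.* Fix a good pair. Cut $[z+h,z+Hh]$ into $M\le C\theta^{-D}=C\delta^{-1/8}$ boxes with sides at most $\theta h_i$. Assign each $g\in\mathcal A(z,t)$ to one box that contains a point $s$ of $S_g$. The boxes that receive probability at least $c_2/(2M)$ receive at least $c_2/2$ in total.

Apply Lemma 6 in each of these boxes, with $a$ its lower corner. The resulting points have $\phi(q)\ge c/M$, which is at least $\delta$ if $\delta_0$ is small. They also satisfy $s_i-q_i\le\theta h_i\le\theta(s_i-z_i)$ for every $i$. Summing over the boxes, $z$ is caught with probability at least $c$. This proves (6).

*Step 3. Proof of (6) when $\rho>1/\delta$.* Now $\rho>1/\delta_0$ is large, so the brackets are much thinner than the current envelopes. We use this to locate a corner more precisely. Put
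$$\gamma=\frac{c_2}{2D+4},\qquad E=\{z:\gamma<\phi(z)<1-2\gamma\},\qquad\omega(x)=\gamma^{-1}\,\mathbb E\big[g^+(x)-g^-(x)\big].$$
Then $\|\omega\|_p\le3\varepsilon/\gamma$. We may assume that $\delta\le\gamma$.

Given $x$, let $y_x$ be a plausible answer at the point obtained by rounding $x$ down to $X_n$. It exists because the scores are finite. With probability greater than $1-\gamma$, we have $g^-(x)\le y_x\le g^+(x)$. Hence $\phi(1-x,y)<\gamma$ for $y>y_x$. By Markov's inequality, $\phi(1-x,y)\ge1-2\gamma$ for $0<y\le y_x-\omega(x)$. So the vertical section of $E$ at $x$ has length at most $\omega(x)$.

Let $\beta=\rho^{-1/4}$, and let $E_t$ be the part of $E$ where $\omega(x)>\beta^2t$. Then
$$\int|E_t|\,\sigma(dt)\le p\,\beta^{2-2p}\|\omega\|_p^p\le C\beta^{2-2p}\varepsilon^p.$$
Associate with $(z,t)$ the box $B=[z,z+(H+1)h]$. We discard two kinds of pairs.

- Those with $|E_t\cap B|>\beta|B|$. The maximal operator over axis-parallel boxes is bounded on $L^2(\mathbb R^D)$ [11]. So for each $t$, the points $z$ concerned have volume at most $C\beta^{-2}|E_t|$. The discarded mass is at most $C\beta^{-2p}\varepsilon^p=C\rho^{-p/2}\xi$.
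- Those with $h_D\le\beta t$. Since $h_D=y-f^-(x)-t$, their mass is $(1-(1+\beta)^{1-p})\,\xi\le p\beta\xi$.

For $\delta_0$ small, good pairs of mass at least $c_2\xi/2$ remain. Fix one. The vertical sections of $E\setminus E_t$ have length at most $\beta^2t<\beta h_D$, so $|E\cap B|\le2\beta|B|$.

Shift the lattice with spacings $\theta h_i/2$ uniformly at random. The expected number of its points in $E\cap B$ is at most $C\beta\theta^{-D}=C\rho^{-1/8}<1$. Fix a shift for which there is none.

Some lattice point $a^0$ lies in $[z+h/2,z+h]$. It has $\phi(a^0)\ge c_2>\gamma$, and hence $\phi(a^0)\ge1-2\gamma$. Let $a\ge a^0$ be a maximal lattice point with $\phi(a)\ge1-2\gamma$. Goodness gives $\phi(z+Hh_i\mathbf e_i)\le1-c_2<1-2\gamma$, so $a_i<z_i+Hh_i$ for all $i$. The $D$ neighbours $a+\theta h_i\mathbf e_i/2$ therefore lie in $B$ and outside $E$. By maximality, $\phi\le\gamma$ at each of them.

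With probability at least $1-(D+2)\gamma\ge1/2$, the set $K_g$ contains $a$ and none of these neighbours. Then $S_g$ has a point $s$ in $[a,a+\theta h/2]$. Apply Lemma 6 to this event. It gives $q$ with $\phi(q)\ge c\ge\delta$ and $s_i-q_i\le\theta h_i/2\le\theta(s_i-z_i)$ for every $i$. So $z$ is caught with probability at least $c$, which proves (6).

*Step 4. One point covers a whole class.* By (6), some $g$ catches a set of $\nu$-mass at least $c\xi$. Choose $s,q,I$ as in (5) for each point $z$ of this set.

The density of $\nu$ is at most $p$. So the points with $s_i-z_i<\zeta$ for some $i$ have mass at most $pDn\zeta$. Since $\xi>\varepsilon^p$, we can discard them with $\zeta=c\varepsilon^p/n$ and keep mass at least $c\xi$. Note that $\log(1/\zeta)\le C\lambda_n$.

For the remaining points, put $k_i(z)=\lfloor\log_\theta(s_i-z_i)\rfloor$ and $i_0=\min I$. Classify them by $s$, by $I$, and by the $\kappa-1$ integers $k_i(z)$ with $i\in I\setminus\{i_0\}$. The number of classes is at most
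$$n\,2^D\left(1+\frac{C\lambda_n}{\log(1/\theta)}\right)^{\kappa-1}.$$
In the heaviest class, take a point $z$ that maximizes $k_{i_0}$, and let $q$ be its associated point. For every $z'$ in the class and every $i\in I$, we have $k_i(z')\le k_i(z)$, and hence
$$s_i-z_i'\ge\theta\,(s_i-z_i)\ge s_i-q_i.$$
For $i\notin I$, we have $z_i'<s_i\le q_i$. The whole class therefore lies in $[0,q]$. Since $\phi(q)\ge\delta$, Lemma 3(i) completes the proof. ∎
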